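\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assume}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The Critical Splitting Size for Learning\\ Random Convolutional Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online convolutional dictionary learning saves memory by cutting images into tiles, and experiments have suggested that a tile must be twice as wide as a filter. We determine what the data themselves require, in a model with $M$ Gaussian random filters of $L$ taps, independent symmetric coefficients of density $\rho$, independent tiles of $N\le L$ pixels, and Gaussian noise at a fixed signal-to-noise ratio. Let $R=ML$, let $k=\rho R$ be the mean number of filter copies covering a pixel, and assume $1\le k\le R^{1/2-\varepsilon}$. The critical tile size is $k$, not $L$. If $N$ exceeds $k$ by a polylogarithmic factor and $N\le R/k$, then all filters can be recovered from $R$ pixels, up to logarithms, and no tile size does better. If $N$ is polynomially smaller than $k$, the number of pixels needed jumps to $(R^2/k)(k/N)^{q-1}$, where $q$ is the even integer with $N^{q-3}<R<N^{q-1}$. The upper and lower bounds match up to logarithms whenever these two inequalities hold with polynomial margins. The optimal estimator uses exhaustive search. A second method recovers all filters in polynomial time, from polynomially many tiles, whenever $N\ge R^{\varepsilon}$.
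\end{abstract}

\noindent\textbf{Key words.} convolutional dictionary learning, image splitting, sample complexity, phase transition, shotgun assembly

\section{Introduction}

\subsection{Convolutional dictionaries and online learning}

A \emph{convolutional sparse representation} of a signal $s$ has the form
\[
s\approx d_1*x_1+\cdots+d_M*x_M ,
\]
where the \emph{filters} $d_m$ have $L$ taps each and the \emph{coefficient maps} $x_m$ are sparse. \emph{Convolutional Dictionary Learning (CDL)} is the problem of estimating the filters from training signals. Online methods, which descend from \cite{mairal}, read one signal at a time. Their memory does not grow with the number of signals, but it does grow with the size of each one.

\subsection{Image splitting}

To remove this remaining cost, Liu, Garcia-Cardona, Wohlberg and Yin \cite{liu} cut each image into small regions, which we call \emph{tiles}, and train on the tiles as unrelated signals. They found that the quality of the dictionary is unchanged until the side of a tile falls below twice the side of a filter, and they traced the loss below that size to their circular boundary conditions.

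This describes one learning method. It leaves a more basic question open: \emph{how small can the tiles be before splitting loses information, and how much more data is needed after that?} It is natural to expect that a tile must at least contain a filter. In the random model studied here this is not so. The relevant quantity is the \emph{overlap}
\[
k=\rho ML ,
\]
where $\rho$ is the density of the coefficient maps. It is the mean number of filter copies that cover a given pixel.

The reason is as follows. With taps of unit size, the part of a filter seen in a tile of $N$ pixels has energy about $N$. The other copies and the noise have variance of order $k$ in a typical direction. If $N\gg k$, pieces of filters can be detected one at a time, and overlapping pieces can be joined. If $N\ll k$, only moments are useful. By translation invariance there are about $N^{j-1}$ distinct moments of order $j$, so one has to go to an order at which they outnumber the $ML$ unknowns.

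\subsection{Contribution of this article}

We turn this description into matching upper and lower bounds. All results assume Gaussian random filters, independent symmetric coefficients, independent tiles, a fixed signal-to-noise ratio, and $1\le k\le R^{1/2-\varepsilon}$, where $R=ML$. They hold in any fixed spatial dimension, and the algorithms are stated for $N\le L$.
\begin{enumerate}
\item \emph{Above the overlap, splitting is free.} If $k\log^{101}R\le N\le R/k$, then $R$ pixels, up to logarithms, suffice to recover every filter. Order $R$ pixels are necessary at every tile size, including whole images. When $k$ is polylogarithmic, tiles of polylogarithmic size are therefore optimal, however long the filters are.
\item \emph{Below the overlap, the cost jumps.} If $N\le kR^{-\varepsilon}$, the number of pixels needed is $(R^2/k)(k/N)^{q-1}$ up to logarithms, provided that the even integer $q$ satisfies $N^{q-3}\le R^{1-\varepsilon}$ and $N^{q-1}\ge R^{1+\varepsilon}$. The lower bound applies to all estimators.
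\item \emph{Small tiles allow efficient learning.} The estimator behind the first two results is an exhaustive search. For every $N\ge R^{\varepsilon}$ we also give a one-pass method with polynomial running time and polynomial, though not optimal, sample size.
\end{enumerate}

\paragraph{Relationship with other works.}
The recovery guarantees for CDL that we know of observe whole copies of the filters. For one generic filter, Zhang, Kuo and Wright \cite{zkw} and Kuo et al.\ \cite{kuo} analyze efficient methods on long signals, at densities up to about $L^{-2/3}$ and $L^{-3/4}$ respectively. For $M=1$ our assumptions allow densities up to $L^{-1/2-\varepsilon}$. Several filters are treated by landscape analysis in \cite{qu} and by moments in \cite{huang,mtd}. The local method of \cite{slice} operates on patches of the size of a filter, and couples them through the whole image. The overlap $k$ is an average version of the stripe sparsity that Papyan, Sulam and Elad \cite{stripe} introduced for sparse coding with a known dictionary.

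The closest phase transition is that of Romanov, Bendory and Ordentlich \cite{rbo}. They observe one complete, cyclically shifted signal per sample, and show that the sample complexity changes abruptly at the noise level where alignment becomes impossible. In fixed dimension and high noise, it is known that the lowest identifying moment order determines the rate \cite{orbit}. In our problem each sample is a superposition of fragments, the moment order varies with the tile size, and the dependence on all of the dimensions is determined on both sides of the transition.

Several ingredients are borrowed. Joining overlapping fragments is shotgun assembly \cite{mbt,mr}. Algorithm 2 uses the standard method of decomposing a high-order tensor by a random contraction \cite{gvx,bcmv}. That many components in few dimensions can be hard to identify was shown for worst-case mixtures in \cite{abgrv}. Our lower bound combines a covering argument in the style of \cite{yb} with a two-replica calculation of the kind surveyed in \cite{kwb}.

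\section{Preliminaries}

Signals are indexed by $\Z^\nu$ for a fixed $\nu\ge1$, and $B_n=\{0,\dots,n-1\}^\nu$. Filters are supported on $B_\ell$ and tiles on $B_n$, so $L=\ell^\nu$ and $N=n^\nu$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms.

Limits are taken as $R=ML\to\infty$. The constants $C,c$ may depend on the fixed quantities $\nu,\varepsilon,q,\mathrm{snr}$ and on the law of $\zeta$, all introduced below. The notation $\tO$ hides a factor $\log^C R$. A quantity is \emph{negligible} if it is $O(R^{-A})$ for every fixed $A$. \emph{With high probability} means with probability $1-o(1)$.

\subsection{Problem settings}

A training signal is
\begin{equation}\label{eq:model}
s=\sum_{m=1}^M d_m*x_m+\sigma g ,
\end{equation}
where the convolution is on $\Z^\nu$ and $g$ is standard Gaussian white noise. The dictionary $d=(d_1,\dots,d_M)$ is drawn once. The learner receives $K$ tiles $s|_{B_n}$, each with fresh, independent $x$ and $g$. It thus sees $KN$ pixels. All parameters other than $d$ are known.

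\begin{assume}\label{a1}
The $R$ taps of $d$ are independent standard Gaussians, and $L\ge\log^2R$.
\end{assume}
\begin{assume}\label{a2}
The coefficients $x_m(t)$ are independent. Each is \emph{active} with probability $\rho$, in which case it is a copy of $\zeta$, and is zero otherwise. The law of $\zeta$ is fixed, symmetric and sub-Gaussian, with variance one. The overlap $k=\rho R$ satisfies $1\le k\le R^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$.
\end{assume}
\begin{assume}\label{a3}
$\sigma^2=k/\mathrm{snr}$ for a fixed $\mathrm{snr}\in(0,\infty)$.
\end{assume}

These assumptions are in force throughout. Assumption \ref{a2} includes the Bernoulli--Gaussian model, and it gives $\rho k\le R^{-2\varepsilon}$. The variance of a pixel is $V=k+\sigma^2$, which is of order $k$. Let $\chi_j$ be the $j$th cumulant of a coefficient. It vanishes for odd $j$. For fixed even $j$ it equals $\rho\,\E\zeta^j+O(\rho^2)$, and so lies between $\rho/2$ and $C\rho$.

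Filters can be identified only up to order, sign and translation. Given nonzero estimates $e_1,\dots,e_M$ supported on $B_\ell$, put
\[
\mathrm{cor}_m=\max_{m'}\ \max_{j\in\Z^\nu}\ \frac{|\ip{e_{m'}(\cdot+j)}{d_m}|}{|e_{m'}|\,|d_m|}.
\]
An estimator \emph{recovers the dictionary} if $\min_m\mathrm{cor}_m\to1$ in probability. It \emph{fails} if $M^{-1}\sum_m\mathrm{cor}_m^2\to0$ in probability. Recovery thus concerns every filter, while failure means that almost every filter is asymptotically orthogonal to all of the estimates.

\subsection{Patches and atoms}

Our algorithms look at \emph{patches} of side $b$ and size $p=b^\nu$, where
\begin{equation}\label{eq:p}
2b\le n\le\ell,\qquad p\ge\log^{100}R .
\end{equation}
For an index $i=(m,j)$ with $j\in\Z^\nu$, define the \emph{atom} $a_i(t)=d_m(j+t)$, $t\in B_b$, and put $\bar a_i=a_i/\sqrt p$. Let $I$ be the set of indices for which $j+B_b$ meets $B_\ell$. Then $|I|\le2^\nu R$. The index is \emph{full} if $j+B_b\subset B_\ell$. Writing $x_{h-i}$ for $x_m(h-j)$, the patch of $s$ at offset $h$ is
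\begin{equation}\label{eq:patch}
y_h=s(h+\cdot)|_{B_b}=\sum_{i\in I}x_{h-i}\,a_i+\sigma g(h+\cdot)|_{B_b}.
\end{equation}

A finite set $\cC$ of unit vectors is an \emph{atom list} if
\begin{itemize}
\item every $u\in\cC$ is within $\log^{-3}R$ of $\pm\bar a_i$ for some $i\in I$, and
\item for every full $i$, some $u\in\cC$ is within $\log^{-3}R$ of $\pm\bar a_i$.
\end{itemize}

\subsection{Standard tools}

Besides Bernstein's inequality, we use the following facts.
\begin{enumerate}
\item[(F1)] A $\lambda$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\Prob(|f-\E f|>t)\le2e^{-t^2/2\lambda^2}$ \cite{blm}.
\item[(F2)] A polynomial $f$ of degree at most $j$ in Gaussian variables satisfies $\|f\|_s\le(s-1)^{j/2}\|f\|_2$ for $s\ge2$ \cite{janson}. In particular, for fixed $j\ge1$, the probability that $|f|>\|f\|_2\log^jR$ is negligible.
\item[(F3)] Take $G$ groups of $\lceil4v/t^2\rceil$ independent copies of a variable with variance at most $v$. The median of the group means is within $t$ of the expectation, except with probability $e^{-G/8}$ \cite{lm}.
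\item[(F4)] Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$. Let $w\in\mathbb C^N$ have density $\pi^{-N}e^{-|w|^2}$. The Segal--Bargmann transform $f\mapsto\int f(y)e^{w^Ty-w^Tw/2}\,d\gamma(y)$ is an isometry from $L^2(\gamma)$ into the square integrable functions of $w$. It maps the Hermite component of degree $j$ to the homogeneous component of degree $j$ \cite{hall}.
\end{enumerate}

\section{Sample-optimal method: Algorithm 1}

The method finds the atoms as the near-maximizers of a contrast function, and then assembles them.

\subsection{Step I: a contrast function}

Call a unit vector $u$ on $B_b$ \emph{flat} if its Fourier transform $\hat u(\omega)=\sum_tu(t)e^{-\mathrm i\omega\cdot t}$ satisfies $\sup_\omega|\hat u|\le\log R$. We search only over flat vectors, because this controls the dependence between overlapping atoms and between overlapping patches. Let $\cU$ be a maximal $R^{-1}$-separated set of flat vectors. By a volume bound, $\log|\cU|\le2p\log R$.

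Put $\delta=\log^{-8}R$, $\eta=\log^{-11}R$, and $z_i=z_i(u)=\ip{u}{a_i}$. Define the \emph{large} and the \emph{heavy} indices, and the contrast of even order $q\ge4$, by
\[
\cL(u)=\{i:|z_i|>2\log R\},\qquad \cH(u)=\{i:|z_i|\ge\eta\sqrt p\},\qquad
\Psi_q(u)=\sum_{i\in\cH(u)}\Big(\frac{z_i}{\sqrt p}\Big)^q .
\]
By \eqref{eq:p}, $\cH(u)\subset\cL(u)$. Let $\mu_q(u)=\E_d\sum_iz_i^q$, which the learner can compute.

\begin{prop}[Typical dictionaries]\label{p:typ}
Assume \eqref{eq:p}. With high probability $d$ has the following properties, in which case we call it \emph{typical}.
\begin{enumerate}
\item[(a)] All taps are at most $\log R$ in absolute value, $\sup_\omega|\hat d_m|\le\sqrt L\log R$ for all $m$, and $a_i/|a_i|$ is flat for all full $i$.
\item[(b)] For all indices $i,i'$ and all boxes $B\subset B_b$, the sum $\sum_{t\in B}a_i(t)a_{i'}(t)$ is within $2\sqrt p\log^2R$ of its mean. The mean is zero if $i\ne i'$, and is $|(j+B)\cap B_\ell|$ if $i=i'=(m,j)$.
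\item[(c)] For all $u\in\cU$,
\[
\sum_{i\in\cL(u)}z_i^2\le p\log^4R,\qquad|\cL(u)|\le p\log^2R,\qquad|\cH(u)|\le\log^{26}R,\qquad\sum_{i\in\cH(u)}z_i^2\le(1+o(\delta))\,p .
\]
\item[(d)] For all $u\in\cU$,
\[
p^{-q/2}\Big(\sum_{i\in I}z_i^q-\mu_q(u)\Big)=\Psi_q(u)+o(\delta)+\tO\big(\sqrt{R/p^{q-1}}\big).
\]
\end{enumerate}
\end{prop}

\begin{prop}[The contrast identifies the atoms]\label{p:con}
Let $d$ be typical, and suppose $|\hat\Psi(u)-\Psi_q(u)|\le\delta$ for all $u\in\cU$. Then $\{u\in\cU:\hat\Psi(u)\ge1-2\delta\}$ is an atom list.
\end{prop}

Both proofs are in Appendix \ref{app:typ}.

\subsection{Step II: estimating the contrast}

In this step, each expectation is estimated by the median of $G=\lceil24p\log R\rceil$ group means, taken over disjoint groups of tiles.

\textbf{Option I: tiles larger than the overlap.} Take $b=\lceil(k\log^{100}R)^{1/\nu}\rceil$ and $q=4$. A heavy atom now stands out from the background, which we remove by a threshold. With $\tau=\log^{-9}R$, let
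\[
\phi(\xi)=\min\{(|\xi|-\tau)_+,\,2\log R\}^4 .
\]
Let $\hat\Psi(u)$ be the estimate of the expectation of
\begin{equation}\label{eq:opt1}
\frac{1}{\rho N'\,\E\zeta^4}\sum_{h\in B_{n-b+1}}\phi\big(\ip{u}{y_h}/\sqrt p\big),\qquad N'=|B_{n-b+1}| .
\end{equation}

\textbf{Option II: tiles smaller than the overlap.} Take $b=\lfloor n/2\rfloor$, and put $\xi_h=\ip{u}{y_h}/\sqrt V$. For each even $j\le q$, estimate $\E\xi_0^j$ from the statistic $p^{-1}\sum_{h\in B_b}\xi_h^j$. Substitute these estimates, and zero for the odd moments, in the polynomial that gives the $q$th cumulant in terms of moments. If the result is $\hat\kappa_q$, let
\begin{equation}\label{eq:opt2}
\hat\Psi(u)=p^{-q/2}\big(V^{q/2}\hat\kappa_q/\chi_q-\mu_q(u)\big).
\end{equation}

\begin{prop}[Accuracy of the estimates]\label{p:est}
Let $d$ be typical and $N\le L$. In each of the following cases, with high probability $|\hat\Psi-\Psi_q|\le\delta$ on all of $\cU$.
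\begin{enumerate}
\item[(i)] Option I is used, $N\ge k\log^{101}R$, and $K\ge(k+R/N)\log^CR$.
\item[(ii)] Option II is used, $N\le k$, $N^{q-1}\ge R^{1+\varepsilon}$, and $K\ge\rho^{-2}(k/N)^q\log^CR$.
\end{enumerate}
\end{prop}

In both cases \eqref{eq:p} holds for large $R$. The proof is in Appendix \ref{app:est}.

\subsection{Step III: assembly}

Adjacent atoms of one filter agree after a shift by one pixel, and other pairs of atoms do not. This determines how the atoms fit together.

\begin{prop}[Assembly]\label{p:asm}
Let $d$ be typical. From any atom list $\cC$ one can compute, in time polynomial in $|\cC|$ and $R$, estimates with $\min_m\mathrm{cor}_m=1-o(1)$.
\end{prop}

The procedure and its proof are in Appendix \ref{app:asm}.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1: CDL from small tiles (search and assembly)}
\begin{enumerate}
\item In one pass over the tiles, compute $\hat\Psi(u)$ for all $u\in\cU$, by Option I or Option II.
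\item Form $\cC=\{u\in\cU:\hat\Psi(u)\ge1-2\delta\}$.
\item Assemble $\cC$ into $M$ filters.
\end{enumerate}
\end{minipage}}
\end{center}

\textbf{Complexity analysis of Algorithm 1.} The time per tile and the memory are $\exp(O(p\log R))$, with $p=\tO(\min\{k,N\})$. This is quasi-polynomial when $k$ is polylogarithmic.

\subsection{Sample complexity of Algorithm 1}

Define
\begin{equation}\label{eq:Pq}
P_q=\frac{R^2}{k}\Big(\frac kN\Big)^{q-1}=N\rho^{-2}\Big(\frac kN\Big)^q .
\end{equation}
Propositions \ref{p:typ}--\ref{p:asm} together prove the following.

\begin{theorem}[Upper bounds]\label{t:up}
Under Assumptions \ref{a1}--\ref{a3}, let $N\le L$. There is a constant $C$ such that Algorithm 1 recovers the dictionary in each of these cases:
\begin{enumerate}
\item[(i)] $N\ge k\log^{101}R$ and $KN\ge(R+kN)\log^CR$;
\item[(ii)] $N\le k$, $N^{q-1}\ge R^{1+\varepsilon}$ for a fixed even $q\ge4$, and $KN\ge P_q\log^CR$.
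\end{enumerate}
\end{theorem}

\section{Polynomial-time method: Algorithm 2}

High tensor powers of distinct atoms are almost exactly orthogonal. At the price of more data, the search can therefore be replaced by an eigenvalue problem. Take $b=\lfloor n/2\rfloor$ and $r=\lceil120/\varepsilon\rceil$. By \eqref{eq:patch}, the cumulant tensor of $y_0$ of order $2r+2$ is $\chi_{2r+2}\,p^{r+1}T$, where
\[
T=\sum_{i\in I}\bar a_i^{\otimes(2r+2)} .
\]

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 2: CDL from small tiles (cumulants and assembly)}
\begin{enumerate}
\item In one pass, accumulate the moments of $y_0$ up to order $2r+2$. Form the plug-in estimate $\hat T$ of $T$.
\item Draw a standard Gaussian $g\in\mathbb R^p$. Contract two modes of $\hat T$ with $g$, and view the result as a symmetric $p^r\times p^r$ matrix $\hat W$.
\item Reshape each vector in an eigenbasis of $\hat W$ as a $p\times p^{r-1}$ matrix, and take a leading left singular vector $u$. Put $u$ in $\cC$ if $\ip{\hat T}{u^{\otimes(2r+2)}}\ge1-\delta$.
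\item Assemble $\cC$ into $M$ filters.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}[Recovery in polynomial time]\label{t:poly}
Under Assumptions \ref{a1}--\ref{a3}, let $R^\varepsilon\le N\le L$. There is a constant $C$ such that Algorithm 2 recovers the dictionary from $\lceil R^C\rceil$ tiles, in $R^{O(1)}$ arithmetic operations.
\end{theorem}

The proof is in Appendix \ref{app:poly}.

\section{Lower bounds for all estimators}

\begin{prop}[Information and failure]\label{p:fano}
If the mutual information between $d$ and the observations is $o(R)$, then every estimator fails.
\end{prop}

To bound this information for small tiles, we give the learner all moments of order below $q$ for free. There are too few of them to matter. It remains to show that dictionaries which share these moments generate nearly the same tiles. The difficulty is that the signal is as strong as the noise, so there is no small signal-to-noise ratio in which to expand. The next proposition provides an expansion in $N/k$ instead.

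Let $f_d$ be the density, with respect to $\gamma$, of the normalized tile $s|_{B_n}/\sqrt V$ given $d$. For a function $f$, write $f^{\le J}$ for the polynomial of degree at most $J$ that has the same Hermite coefficients as $f$ up to degree $J$.

\begin{prop}[Small tiles have low-degree laws]\label{p:low}
Let $N\le kR^{-\varepsilon}$. For every fixed $A$, and every sufficiently large fixed $J$,
\[
\E_d\|f_d-f_d^{\le J}\|_{L^1(\gamma)}=O(R^{-A}).
\]
\end{prop}

\begin{theorem}[Lower bounds]\label{t:low}
Under Assumptions \ref{a1}--\ref{a3}, there is a constant $C$ such that every estimator fails in each of these cases:
\begin{enumerate}
\item[(i)] $N$ is arbitrary and $KN=o(R)$;
\item[(ii)] $N\le kR^{-\varepsilon}$, $N^{q-3}\le R^{1-\varepsilon}$ for a fixed even $q\ge4$, and $KN\le P_q/\log^CR$.
\end{enumerate}
\end{theorem}

The proofs are in Appendix \ref{app:low}.

\section{Main result: the critical splitting size}

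\begin{theorem}[Sample exponent]\label{t:main}
Under Assumptions \ref{a1}--\ref{a3}, let $k=R^{\beta+o(1)}$ with $0<\beta<1/2$, and let $N=R^{\alpha+o(1)}\le L$. Define
\[
\Gamma(\alpha,\beta)=
\begin{cases}
1, & \beta<\alpha\le1-\beta,\\[2pt]
2-\beta+(q-1)(\beta-\alpha), & 0<\alpha<\beta\text{ and $1/\alpha$ is not an odd integer,}
\end{cases}
\]
where $q$ is the even integer with $q-3<1/\alpha<q-1$. For $\alpha$ in either range and any fixed $c>0$, the dictionary can be recovered if $KN\ge R^{\Gamma+c}$, and every estimator fails if $KN\le R^{\Gamma-c}$. If $\alpha=0$, every estimator that uses polynomially many tiles fails.
\end{theorem}

\begin{proof}
Decrease $\varepsilon$ if necessary. For $\alpha>\beta$ use part (i) of Theorems \ref{t:up} and \ref{t:low}. For $0<\alpha<\beta$ we have $1/\alpha>2$, so $q\ge4$, and part (ii) of both theorems applies. For $\alpha=0$, Theorem \ref{t:low}(ii) applies with every fixed even $q\ge4$, and $P_q\ge R^{\beta(q-1)}$.
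\end{proof}

The exponent jumps by at least $1-\beta$ as $\alpha$ falls below $\beta$. Below that point it jumps again whenever $1/\alpha$ crosses an odd integer. Table \ref{tab} gives an example.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Tile size $N$ & $R^{0.60}$ & $R^{0.41}$ & $R^{0.39}$ & $R^{0.30}$ & $R^{0.15}$\\
\hline
Option in Algorithm 1 & I & I & II, $q=4$ & II, $q=6$ & II, $q=8$\\
\hline
Pixels needed & $R$ & $R$ & $R^{1.63}$ & $R^{2.10}$ & $R^{3.35}$\\
\hline
\end{tabular}
\caption{Pixels needed, up to logarithms, when $k=R^{0.4}$ and $N\le L$.}\label{tab}
\end{table}

For orientation, the experiments in \cite{liu} have $M=64$, $L=144$ and $\rho=0.0037$. This gives $R=9216$ and $k\approx34$, while the threshold observed there is $576$ pixels. Our bounds are asymptotic and concern a random model, so they make no numerical prediction for those experiments.

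\section{Conclusions}

In the model of Assumptions \ref{a1}--\ref{a3}, the tile size at which splitting starts to lose information is set by the number of overlapping filter copies. Slightly above it, tiles that may be far smaller than a filter are as informative per pixel as whole images, up to logarithms. Polynomially below it, every method needs polynomially more data, and we have found the exponent away from its jump points. This is consistent with the rule of twice the filter width in \cite{liu}, which concerns an objective with circular boundary conditions. It shows that no such rule is forced by the data in this model.

We have not determined the optimal exponent for polynomial-time methods, for overlaps $k\ge\sqrt R$, or for tiles with $N>R/k$. Filters that are not random, such as smooth filters, are also outside our analysis.

\appendix

\section{Proofs for the algorithms}

\subsection{Proofs of Propositions \ref{p:typ} and \ref{p:con}}\label{app:typ}

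\begin{proof}[Proof of Proposition \ref{p:typ}]
(b) Each sum is a quadratic polynomial in the taps. If $i\ne i'$, its terms are products over distinct pairs of distinct taps, so its variance is at most $p$. If $i=i'$, its variance is at most $2p$. Only polynomially many of the sums are nonzero. Apply (F2).

(a) The bound on the taps is a Gaussian tail bound. At a fixed frequency, the events $|\hat a_i(\omega)|>\frac12\sqrt p\log R$ and $|\hat d_m(\omega)|>\frac12\sqrt L\log R$ have negligible probability. Take a union bound over a grid of mesh $R^{-3}$. The gradients in $\omega$ are $O(R^2\log R)$, so the bounds extend to all $\omega$ with error $o(1)$. For full $i$, part (b) gives $|a_i|=(1+o(\delta))\sqrt p$, and flatness follows.

(c) Fix $u\in\cU$. The linear map $d\mapsto(z_i)_{i\in I}$ correlates each filter with $u$, so its norm is at most $\log R$. Each $z_i$ is a centered Gaussian of variance at most one. Hence
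\[
F(d)=\Big(\sum_i(|z_i|-\log R)_+^2\Big)^{1/2}
\]
is $\log R$-Lipschitz and has negligible mean. By (F1), $F\le1+(6p\log^3R)^{1/2}$ except with probability $2e^{-3p\log R}$, which allows a union bound over $\cU$. For $i\in\cL(u)$ we have $|z_i|\le2(|z_i|-\log R)$. This proves the first inequality, and the next two follow from the definitions of $\cL$ and $\cH$. Finally, $\sum_{\cH}z_i^2$ is at most the norm of the Gram matrix of $(a_i)_{i\in\cH}$. By (b) and \eqref{eq:p}, that norm is at most $p+2\sqrt p\log^{28}R=(1+o(\delta))p$.

(d) The function $\sum_i\min\{|z_i|,2\log R\}^q$ is $\tO(\sqrt R)$-Lipschitz in $d$, and its mean differs negligibly from $\mu_q(u)$. By (F1) and a union bound, it equals $\mu_q(u)+\tO(\sqrt{Rp})$ for all $u\in\cU$. Its difference from $\sum_iz_i^q$ is $\sum_{\cL}(z_i^q-(2\log R)^q)$. By (c), the indices in $\cL\setminus\cH$ contribute at most
\[
(\eta\sqrt p)^{q-2}\,p\log^4R=o(\delta)\,p^{q/2}.
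\]
The indices in $\cH$ contribute $p^{q/2}\Psi_q(u)-|\cH|(2\log R)^q=p^{q/2}(\Psi_q(u)+o(\delta))$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:con}]
Let $i$ be full. Some $u\in\cU$ is within $1/R$ of the flat vector $a_i/|a_i|$. Then $|u-\bar a_i|=o(\delta)$ and $z_i/\sqrt p=1-o(\delta)$. So $\Psi_q(u)\ge1-o(\delta)$, and $u$ is accepted.

Conversely, let $u$ be accepted, and let $i$ maximize $|z_i|$. By Proposition \ref{p:typ}(c),
\[
1-3\delta\le\Psi_q(u)\le(1+o(\delta))\,(|z_i|/\sqrt p)^{q-2}.
\]
Hence $|\ip{u}{\bar a_i}|\ge1-4\delta$. Since $|\bar a_i|^2\le1+o(\delta)$, one of $\pm\bar a_i$ is within $3\sqrt\delta\le\log^{-3}R$ of $u$.
\end{proof}

\subsection{Proof of Proposition \ref{p:est}}\label{app:est}

Fix a typical $d$ and $u\in\cU$. Expectations are over $x$ and $g$, and all bounds are uniform in $u$. Since $|\cU|e^{-G/8}\to0$, (F3) can be applied to all $u\in\cU$ at once. It is enough to bound a bias and a variance.

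\begin{proof}[Proof of (i)]
Put $\bar z_i=z_i/\sqrt p$, and write
\[
\ip{u}{y_h}/\sqrt p=\sum_{i\in\cH}x_{h-i}\bar z_i+r_h .
\]
For fixed $h$, the two parts are independent.

\emph{The remainder.} We claim that
\begin{equation}\label{eq:rem}
\Prob(|r_h|>\tau)\le R^{-10}.
\end{equation}
Outside a negligible event, all coefficients involved are at most $\log R$ in absolute value. We have $\rho|\cL|=\tO(\rho k)\le R^{-\varepsilon}$. So, except with probability $R^{-11}$, fewer than $\lceil11/\varepsilon\rceil$ of the coefficients indexed by $\cL$ are active. In that case $\cL\setminus\cH$ contributes $O(\eta\log R)$ to $r_h$.

The terms with $i\notin\cL$ are independent and symmetric. After truncating the coefficients at $\log R$, each is at most $2\log^{-48}R$, and their total variance is $O(k\log^2R/p)=O(\log^{-98}R)$. By Bernstein's inequality, their sum exceeds $\eta$ in absolute value with negligible probability. The same holds for the noise, whose variance is $\sigma^2/p=O(\log^{-100}R)$. Since $\eta\log R=o(\tau)$, this proves \eqref{eq:rem}.

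\emph{The bias.} Suppose $|r_h|\le\tau$. If no heavy coefficient is active, then $\phi=0$. If exactly one is, with index $i$ and value $\zeta$, $|\zeta|\le\log R$, then
\[
(|\zeta\bar z_i|-2\tau)_+^4\le\phi\le|\zeta\bar z_i|^4,
\]
so $\phi$ is within $8\tau|\zeta\bar z_i|^3$ of $\zeta^4\bar z_i^4$. Two or more are active with probability at most $(\rho|\cH|)^2$. Using $\phi\le16\log^4R$, $\rho\ge1/R$ and $\sum_{\cH}|\bar z_i|^3=O(1)$, we obtain
\[
\frac{\E\phi}{\rho\,\E\zeta^4}=\Psi_4(u)+O(\tau)+\tO(\rho+R^{-9})=\Psi_4(u)+o(\delta).
\]

\emph{The variance.} The sum over $h$ in \eqref{eq:opt1} is at most
\[
16\log^4R\,\Big(\sum_{i\in\cH}\#\{h:x_{h-i}\text{ is active}\}+\#\{h:|r_h|>\tau\}\Big).
\]
For each $i$, the first count is binomial with parameters $N'$ and $\rho$. By Minkowski's inequality and \eqref{eq:rem}, the sum has second moment $\tO(\rho N'+(\rho N')^2)$. Since $N'\ge2^{-\nu}N$, the statistic \eqref{eq:opt1} has variance $\tO(1+1/(\rho N))$. By (F3), accuracy $\delta/2$ is reached with $\tO(p+p/(\rho N))=\tO(k+R/N)$ tiles.
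\end{proof}

\begin{proof}[Proof of (ii)]
The field $(\xi_h)$ is stationary. By flatness and Proposition \ref{p:typ}(a), its spectral density satisfies
\[
|\hat u|^2\Big(\rho\sum_m|\hat d_m|^2+\sigma^2\Big)\Big/V\le\log^4R .
\]
Its covariance $\Sigma$ therefore satisfies $\sum_{h'}\Sigma(h,h')^2\le\log^8R$.

Joint cumulants of odd order vanish. By \eqref{eq:patch}, H\"older's inequality and Proposition \ref{p:typ}(c), a joint cumulant of fixed even order $j\ge4$ is at most
\[
|\chi_j|V^{-j/2}\sum_i|z_i|^j=\tO\big(\rho V^{-j/2}(R+p^{j/2})\big)=\tO(1/V+\rho)=\tO(1/p)
\]
in absolute value. Here we used $p\le k\le V$ and $\rho\le1/k$. In particular, all moments of fixed order are $\tO(1)$.

Let $j\le q$ be even. The covariance of $\xi_h^j$ and $\xi_{h'}^j$ is a sum of products of joint cumulants. The sum runs over partitions of the $2j$ factors into blocks of even size, with at least one block meeting both groups of factors. If such a mixed block has size at least four, the product is $\tO(1/p)$. Otherwise all mixed blocks are pairs. Their number is even, because $j$ is even, so the product is $\tO(\Sigma(h,h')^2)$. Summing over $h,h'\in B_b$ gives
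\[
\Var\Big(p^{-1}\sum_{h\in B_b}\xi_h^j\Big)=\tO(1/p).
\]
We have $G=\tO(p)$ and $K\ge G$. By (F3), each moment is estimated to within $\tO(K^{-1/2})$, and hence so is the $q$th cumulant of $\xi_0$. That cumulant equals $\chi_qV^{-q/2}\sum_iz_i^q$. By \eqref{eq:opt2} and Proposition \ref{p:typ}(d),
\[
|\hat\Psi(u)-\Psi_q(u)|\le\tO\Big(\frac{(V/p)^{q/2}}{\rho\sqrt K}\Big)+\tO\big(\sqrt{R/p^{q-1}}\big)+o(\delta).
\]
Since $V=O(k)$ and $p\ge3^{-\nu}N$, this is at most $\delta$ under the stated conditions.
\end{proof}

\subsection{Proof of Proposition \ref{p:asm}}\label{app:asm}

Put $\delta'=\log^{-3}R$. Suppose $u\in\cC$ is within $\delta'$ of $\pm\bar a_i$, where $i=(m,j)$. Then $|a_i|^2\ge(1-2\delta')p$, so Proposition \ref{p:typ}(b) gives
\begin{equation}\label{eq:inside}
|(j+B_b)\cap B_\ell|\ge(1-3\delta')p .
\end{equation}
The same proposition shows that $u$ determines $i$ and the sign, and that two members of $\cC$ have the same index exactly when $|\ip{u}{u'}|\ge1/2$. Keep one member for each index.

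For a coordinate vector $e$, let $B=B_b\cap(B_b-e)$, and compute $\sum_{t\in B}u(t+e)u'(t)$. If $u,u'$ have indices $(m,j)$ and $i'$, this number is within $O(\delta')$ of
\[
\pm\frac1p\sum_{t\in B}a_{(m,j+e)}(t)\,a_{i'}(t),
\]
where the sign is the product of the signs of $u$ and $u'$. By Proposition \ref{p:typ}(b) and \eqref{eq:inside}, this is $\pm1+o(1)$ if $i'=(m,j+e)$, and $o(1)$ otherwise. Thresholding at $1/2$ therefore finds all adjacent pairs, with their directions and relative signs. Each connected component of the resulting graph belongs to one filter. Its positions are known up to one translation, and its signs up to one sign.

Keep the components whose positions contain a translate of $B_{\ell-b+1}$. The full indices of a filter have positions $B_{\ell-b+1}$, and they lie in one such component. There is no second one for the same filter. Indeed, \eqref{eq:inside} at the corners of a translate $j_0+B_{\ell-b+1}$ shows that every coordinate of $j_0$ is at most $3\delta'b$ in absolute value, so the translate contains a full position. Exactly $M$ components are kept.

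In each of them choose such a translate. Cover $j_0+B_\ell$ by $\lceil\ell/b\rceil^\nu$ of its patches, and fill each pixel from one of the corresponding vectors $\sqrt p\,u$, with the signs made consistent. Up to one sign, the squared error on $j_0+B_\ell$ is at most $2^\nu L\delta'^2$. At most $3\nu\delta'L$ taps of $d_m$ lie outside $j_0+B_\ell$, and their energy is at most $3\nu\delta'L\log^2R=o(L)$. Finally $|d_m|^2\ge cL$, as $B_\ell$ contains $\lfloor\ell/b\rfloor^\nu$ disjoint full atoms. Hence $\mathrm{cor}_m=1-o(1)$, uniformly in $m$. \qed

\subsection{Proof of Theorem \ref{t:poly}}\label{app:poly}

Let $d$ be typical. By Proposition \ref{p:asm}, it suffices to show that $\cC$ is an atom list with high probability.

The entries of $y_0$ have polynomially bounded moments of each fixed order, and $\chi_{2r+2}\ge1/(2R)$. By Chebyshev's inequality and a union bound, polynomially many tiles give $\|\hat T-T\|_F\le R^{-20}$ with high probability.

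Put $v_i=\bar a_i^{\otimes r}$. For $i\ne i'$ we have $|\ip{\bar a_i}{\bar a_{i'}}|\le p^{-1/3}$. Since $p\ge R^{\varepsilon/2}$, it follows that $|\ip{v_i}{v_{i'}}|\le R^{-20}$. Also $|v_i|^2\le1+o(\delta)$ for all $i$, and $|v_i|^2=1+o(\delta)$ for full $i$.

With high probability $|g|^2\le2p$ and $\max_i|\ip{g}{\bar a_i}|\le\log R$. Then $\hat W$ is within $R^{-18}$, in operator norm, of
\[
W=\sum_i\ip{g}{\bar a_i}^2v_iv_i^T .
\]
The nonzero eigenvalues of $W$ are those of the Gram matrix of the vectors $\ip{g}{\bar a_i}v_i$. That matrix is within $R^{-18}$ of the diagonal matrix with entries $\lambda_i=\ip{g}{c_i}^2$, where $c_i=|\bar a_i|^r\bar a_i$.

For full $i$ and $i'\ne i$, the vectors $c_i$ and $c_i\pm c_{i'}$ have norm at least $1/2$. There are $O(R^2)$ such vectors, so with high probability their inner products with $g$ all exceed $R^{-3}$ in absolute value. Thus $\lambda_i\ge R^{-6}$ and $|\lambda_i-\lambda_{i'}|\ge R^{-6}$. By Weyl's inequality, exactly one eigenvalue of $\hat W$ is within $R^{-7}$ of $\lambda_i$.

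Moreover $|\hat Wv_i-\lambda_iv_i|\le R^{-17}$. Expanding $v_i$ in the eigenbasis shows that the corresponding eigenvector is within $O(R^{-10})$ of $\pm v_i/|v_i|$. The latter reshapes to a matrix of rank one. So the vector $u$ obtained in step 3 is within $O(R^{-10})$ of $\pm a_i/|a_i|$. All terms of $\ip{T}{u^{\otimes(2r+2)}}$ are nonnegative, and the $i$th is $1-o(\delta)$. Hence $u$ is accepted.

Conversely, if $u$ is accepted, then
\[
1-2\delta\le\sum_i\ip{u}{\bar a_i}^2\ip{u^{\otimes r}}{v_i}^2\le(1+o(\delta))\max_i\ip{u}{\bar a_i}^2 .
\]
As in the proof of Proposition \ref{p:con}, $u$ is within $\log^{-3}R$ of some $\pm\bar a_i$.

All arrays have polynomial size, and inverse polynomial precision is enough in step 3. This gives the running time. \qed

\section{Proofs of the lower bounds}\label{app:low}

\subsection{Proof of Proposition \ref{p:fano}}

Normalize the estimates, and let $S_m=\max_{m',j}\ip{e_{m'}(\cdot+j)}{d_m}^2$. For fixed estimates, $S_m$ is the largest of at most $2^\nu R$ squares of centered Gaussians of variance at most one. So $\E e^{S_m/4}\le2^{\nu+1}R$, and the $S_m$ are independent. For estimates computed from observations $Y$, the variational formula for relative entropy now gives
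\[
\tfrac14\,\E\sum_mS_m\le \mathrm I(d;Y)+M\log(2^{\nu+1}R)=o(R),
\]
since $L\ge\log^2R$. With high probability $|d_m|^2\ge L/2$ for all $m$. On that event $M^{-1}\sum_m\mathrm{cor}_m^2\le(2/R)\sum_mS_m$, which tends to zero in probability. \qed

\subsection{Proof of Proposition \ref{p:low}}

As in \cite{liu}, we regard the coefficients as an operator on the dictionary. A tile is $Xd+\sigma g$, where $X$ is the $N\times R$ matrix with entry $x_m(t-t')$ in row $t$ and column $(m,t')$. Put $\vartheta=k/V$, a constant less than one. Let $f_{d,x}$ be the density of $\mathcal N(Xd/\sqrt V,(1-\vartheta)\mathrm{Id})$ with respect to $\gamma$, so that $f_d=\E_xf_{d,x}$. The transform (F4) of $f_{d,x}$ is
\[
F_{d,x}(w)=\exp\big(w^TXd/\sqrt V-\vartheta\,w^Tw/2\big).
\]

\textbf{Step 1: truncation.} Let $x'$ be an independent copy of $x$, and put $\eta_0=R^{-\varepsilon/3}$. Call $x$ \emph{good} if the entries of $X$ are at most $\log R$ in absolute value and
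\[
\|XX^T-k\,\mathrm{Id}\|_F\le\eta_0V .
\]
Call the pair $x,x'$ \emph{separated} if the entries of $XX'^T$ are at most $\log^4R$ in absolute value.

Both properties fail with negligible probability. To see this, truncate the coefficients at $\log R$. A diagonal entry of $XX^T$ is a sum of $R$ independent terms, with mean $k+o(1)$ and variance $O(k)$. An entry of $XX'^T$ is a sum of independent centered terms, with variance at most $\rho^2R\le1$. An off-diagonal entry of $XX^T$ is a sum of products $x_m(t)x_m(t+h)$ with $h\neq0$. Taking alternate terms along each progression of step $h$ splits it into two sums of the same kind. By Bernstein's inequality, outside a negligible event the diagonal entries are $k+O(\sqrt k\log^4R)$ and the other entries are at most $\log^4R$. Then $\|XX^T-k\,\mathrm{Id}\|_F=\tO(\sqrt{Nk}+N)\le\eta_0V$.

Let $f_d^\circ=\E_x[f_{d,x}\mathbf 1_{x\text{ good}}]$. Then $\|f_d-f_d^\circ\|_1$ is negligible. So is $\E_d\|(f_d-f_d^\circ)^{\le J}\|_2$, by Cauchy--Schwarz and the bound $\E_{d,x}\|f_{d,x}^{\le J}\|_2^2\le R^{O(J)}$. It remains to bound
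\begin{equation}\label{eq:tail}
\E_d\|f_d^\circ-(f_d^\circ)^{\le J}\|_2^2=\E_{x,x'}\Big[\mathbf 1_{x,x'\text{ good}}\Big(Z-\sum_{j\le J}Z_j\Big)\Big].
\end{equation}
Here $Z=\E_d\ip{f_{d,x}}{f_{d,x'}}_\gamma$, and $Z_j$ is the same expression for the Hermite components of degree $j$.

\textbf{Step 2: averaging over the dictionary.} Since $d$ is Gaussian, $\E_d[F_{d,x}(w)\overline{F_{d,x'}(w)}]=e^{Q(w)}$, where
\[
Q(w)=\frac{w^T(XX^T-k\,\mathrm{Id})w+\bar w^T(X'X'^T-k\,\mathrm{Id})\bar w+2w^TXX'^T\bar w}{2V}.
\]
Let $x,x'$ be good. Then $\|X\|^2,\|X'\|^2\le(\vartheta+\eta_0)V\le V$, and
\[
\E_d|F_{d,x}F_{d,x'}|=\exp\Big(\frac{|(X+X')^T\Re w|^2}{2V}-\vartheta|\Re w|^2+\vartheta|\Im w|^2\Big)\le e^{(\vartheta+2\eta_0)|w|^2}.
\]
This is integrable against $e^{-|w|^2}$. By (F4) and Fubini's theorem,
\[
Z=\E_we^{Q},\qquad Z_j=\E_wQ^j/j!.
\]
For the second identity, note that $Q^j/j!$ is the part of $e^Q$ of total degree $2j$, and that monomials of different degrees in $w$ and $\bar w$ have mean zero. We also have
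\begin{equation}\label{eq:Q}
\E_wQ=\frac{\tr(XX'^T)}V,\qquad\E_w|Q-\E_wQ|^2\le C\Big(\eta_0^2+\frac{\|XX'^T\|_F^2}{V^2}\Big),\qquad|Q|\le(\vartheta+2\eta_0)|w|^2 .
\end{equation}

\textbf{Step 3: separated pairs.} By (F2) and $j!\ge(j/e)^j$, we have $\E_w|Q|^j/j!\le(e\|Q\|_2)^j$. For a good separated pair, \eqref{eq:Q} gives $\|Q\|_2=O(\eta_0)+\tO(N/V)$, so $e\|Q\|_2\le R^{-\varepsilon/4}$. Such pairs contribute at most $\sum_{j>J}R^{-\varepsilon j/4}\le R^{-\varepsilon J/4}$ to \eqref{eq:tail}.

\textbf{Step 4: the remaining pairs.} These have negligible probability, and $\sum_{j\le J}|Z_j|\le R^{O(J)}$ for every good pair. By Cauchy--Schwarz, their contribution is negligible once we show that
\begin{equation}\label{eq:Z2}
\E_{x,x'}[Z^2\,\mathbf 1_{x,x'\text{ good}}]\le C .
\end{equation}
Diagonalize $\Re Q=\sum_l\lambda_lg_l^2$ with independent real standard Gaussians $g_l$. By \eqref{eq:Q}, $2|\lambda_l|\le\vartheta+2\eta_0\le1-c$. Hence, for good pairs,
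\begin{equation}\label{eq:Zb}
0\le Z\le\prod_l(1-2\lambda_l)^{-1/2}\le e^{\sum_l\lambda_l+C\sum_l\lambda_l^2}\le C\exp\Big(\frac{\tr(XX'^T)}V+C\frac{\|XX'^T\|_F^2}{V^2}\Big).
\end{equation}

Write $X=\sum_ix_i\Pi_i$, where $i$ runs over the coefficients that affect the tile. The $\Pi_i$ are partial permutation matrices with disjoint supports. They satisfy $N_i:=\|\Pi_i\|_F^2\le N$ and $\sum_i\Pi_i^T\Pi_i=N\,\mathrm{Id}$. In particular, $\tr(XX'^T)=\sum_ix_ix_i'N_i$.

Fix a good $x'$ and magnitudes $|x_i|\le\log R$. We average the square of the right side of \eqref{eq:Zb} over the vector $\varsigma$ of independent signs of $x$. The linear map $D:\varsigma\mapsto XX'^T/V$, with the Frobenius norm on its range, has $\|D\|^2\le N\log^2R/V=o(1)$. For fixed $a>0$, a Gaussian integral and $\cosh t\le e^{t^2/2}$ give
\[
\E_\varsigma e^{a|D\varsigma|^2}=\E_g\E_\varsigma e^{\sqrt{2a}\,\ip{g}{D\varsigma}}\le\E_ge^{a|D^Tg|^2}\le e^{2a\|D\|_F^2}.
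\]
The trace is linear in $\varsigma$, and the same bound on $\cosh$ applies to it. By Cauchy--Schwarz, the average over signs is at most
\[
C\exp\Big(C\sum_ix_i^2\omega_i\Big),\qquad\omega_i=\frac{x_i'^2N_i^2+\|\Pi_iX'^T\|_F^2}{V^2}.
\]
Since $\|\Pi_iX'^T\|_F^2\le NV$, we have $x_i^2\omega_i=\tO(N/V)=o(1)$. Since $\|X'\|_F^2\le NV$, we also have
\[
\rho\sum_i\omega_i\le2\rho N\|X'\|_F^2/V^2\le2\rho N^2/V\le2\rho k\le2 .
\]
Averaging over the independent magnitudes, on the event that all are at most $\log R$, gives at most $C\prod_i(1+2C\rho\,\omega_i)\le C$. This proves \eqref{eq:Z2}.

Thus \eqref{eq:tail} is $O(R^{-\varepsilon J/4})$, and any $J\ge8A/\varepsilon$ will do. \qed

\subsection{Proof of Theorem \ref{t:low}}

(i) Each pixel has variance $V$ and contains independent Gaussian noise of variance $\sigma^2$. The mutual information is therefore at most $\frac12KN\log(1+\mathrm{snr})=o(R)$. Apply Proposition \ref{p:fano}.

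(ii) The hypothesis gives $K\le R^{q+2}$. Choose $J\ge q$ from Proposition \ref{p:low} with $A=q+3$.

\textbf{Step 1: cumulants.} For even $j\le J$ and $t_1,\dots,t_j\in B_n$, define the autocorrelation
\[
A_j(t_1,\dots,t_j)=\sum_m\sum_{t\in\Z^\nu}d_m(t_1-t)\cdots d_m(t_j-t).
\]
This is a sum of at most $R$ products of taps, each sharing a tap with at most $j^2$ others. Its variance is thus $O(R)$. By (F2), with high probability every entry of every $A_j$ is within $\sqrt R\log^{J+1}R$ of its mean. Let $\cG$ be the set of dictionaries with this property. The mean of an entry is $O(R)$. It vanishes unless the arguments can be split into equal pairs, which leaves $O(N^{j/2})$ entries.

As a power series, the transform of $f_d$ is $\exp(\sum_{j\text{ even}}C_j)$, where
\[
C_2(w)=\frac{\rho}{2V}\ip{A_2-\E A_2}{w^{\otimes2}},\qquad C_j(w)=\frac{\chi_j}{j!\,V^{j/2}}\ip{A_j}{w^{\otimes j}}\quad(j\ge4).
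\]
The formula for $C_2$ uses $\rho\,\E A_2+\sigma^2\mathrm{Id}=V\,\mathrm{Id}$. For a symmetric tensor $A$ of order $j$, the norm of $\ip{A}{w^{\otimes j}}$ in (F4) is $\sqrt{j!}\,\|A\|_F$. Hence, for $d\in\cG$,
\begin{equation}\label{eq:C}
\|C_j-\E C_j\|_2=\tO\big(\rho\sqrt R\,(N/V)^{j/2}\big),\qquad\|\E C_j\|_2\le Ck(\sqrt N/V)^{j/2}\le CN/V\quad(j\ge4).
\end{equation}
The first bound holds for $j=2$ as well, and $\E C_2=0$. As $\rho\sqrt R\le1$, all the $C_j$ have norm at most $R^{-\varepsilon/2}$.

Symmetrization does not increase the Frobenius norm. So homogeneous polynomials $F,F'$ of bounded degree satisfy $\|FF'\|_2\le C\|F\|_2\|F'\|_2$. The transform of $f_d^{\le J}-1$ is a fixed linear combination of products of the $C_j$. For $d,d'\in\cG$ we conclude that
\begin{equation}\label{eq:lip}
\|f_d^{\le J}-1\|_2\le CR^{-\varepsilon/2},\qquad\|f_d^{\le J}-f_{d'}^{\le J}\|_2\le C\sum_{j\le J}\|C_j(d)-C_j(d')\|_2 .
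\end{equation}

\textbf{Step 2: cells.} Partition $\cG$ by rounding the entries of $A_2,A_4,\dots,A_{q-2}$ to multiples of $R^{-q}$. An entry of $A_j$ depends only on the differences of its arguments. So $O(N^{q-3})$ numbers are rounded, each to one of polynomially many values, and
\[
\log(\text{number of cells})=O(N^{q-3}\log R)=o(R).
\]
Let $d,d'$ lie in the same cell. In \eqref{eq:lip}, the terms with $j<q$ are $O(\rho R^{-q})$, and the others are bounded by \eqref{eq:C}. Thus
\begin{equation}\label{eq:cell}
\|f_d^{\le J}-f_{d'}^{\le J}\|_2^2=\tO\big(\rho^2R\,(N/k)^q\big).
\end{equation}

\textbf{Step 3: surrogate laws.} For $d\in\cG$, clip $f_d^{\le J}$ to $[1/2,3/2]$ and normalize, obtaining a probability density $\tilde f_d\ge1/3$. For $d\notin\cG$, put $\tilde f_d=1$, and count the complement of $\cG$ as one more cell. Let $\tilde Y$ consist of $K$ independent samples from $\tilde f_d\,d\gamma$.

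By \eqref{eq:lip} and (F2), clipping and normalizing change $f_d^{\le J}$ negligibly in $L^1(\gamma)$, uniformly on $\cG$. By Proposition \ref{p:low}, the joint law of $d$ and the normalized tiles is therefore within
\[
\Prob(d\notin\cG)+O(KR^{-q-3})=o(1)
\]
of the law of $(d,\tilde Y)$ in total variation. It suffices to prove failure for the observations $\tilde Y$.

Clipping is $1$-Lipschitz. So for $d,d'\in\cG$,
\[
\mathrm{KL}(\tilde f_d\,\|\,\tilde f_{d'})\le3\|\tilde f_d-\tilde f_{d'}\|_2^2\le C\|f_d^{\le J}-f_{d'}^{\le J}\|_2^2 .
\]
Compare each dictionary with a fixed representative of its cell, and use \eqref{eq:cell}:
\[
\mathrm I(d;\tilde Y)\le \mathrm H(\text{cell})+\mathrm I(d;\tilde Y\mid\text{cell})\le o(R)+K\cdot\tO\big(\rho^2R\,(N/k)^q\big).
\]
By \eqref{eq:Pq}, $K\le\rho^{-2}(k/N)^q/\log^CR$. For $C$ large enough the right side is $o(R)$, and Proposition \ref{p:fano} completes the proof. \qed

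\end{document}
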